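# Optimal Privacy from Adversarial Uncertainty: Dependent Data and Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Grining and Klonowski stated that the sum of $n$ locally dependent records, with sensitivity $\Delta$ and variance $\sigma^2$, is $(\epsilon,\delta)$-noiselessly private with $\epsilon=\Delta\sqrt{\ln n}/\sigma$ and $\delta$ typically of order $n^{-1/4}$. We show that this statement needs a correction, and we replace it by an optimal one.

For data with a dependency graph we obtain the same $\epsilon$ with $\delta=0$. The price is a smoothing noise whose size, in the same typical regime, does not grow with $n$. The Laplace mechanism needs noise of order $\sqrt{n/\ln n}$ for this guarantee. For every smaller $\epsilon$ the same release has $\delta=(\Delta/\sigma)\exp(-\epsilon^2\sigma^2/2\Delta^2)$. For aperiodic integer data essentially this $\delta$ holds with no noise at all. We prove that the noise cannot be dropped in general, and that no mechanism of comparable accuracy improves the leading constant in $\epsilon$ or in the exponent of $\delta$.

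**Keywords:** data aggregation, noiseless privacy, dependency graphs

## 1 Introduction

Suppose that $n$ users hold one number each and that we wish to publish the total. Differential privacy [8] protects a user by adding noise of size about $\Delta/\epsilon$, where $\Delta$ bounds a single contribution. This is calibrated to an adversary who knows all the other numbers. A realistic adversary knows less, and for him the total already fluctuates with some standard deviation $\sigma$, often far larger than $\Delta$. *Noiseless privacy*, introduced by Bhaskar et al. [3], lets these fluctuations play the role of the noise.

Real records are dependent and their distribution is rarely known, so a useful guarantee should involve only a few parameters. Grining and Klonowski [13] proposed such a guarantee. Their main result (Theorem 3 there) concerns data with dependency neighborhoods of size at most $D$. It asserts privacy of the sum with

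$$\epsilon_0=\frac{\Delta\sqrt{\ln n}}{\sigma}.$$

In the *typical regime*, by which we mean that $D$ and $\Delta$ are fixed and $\sigma^2=\Theta(n)$, their $\delta$ has order $n^{-1/4}$.

There are two difficulties. First, this $\delta$ is large, since one usually asks for $\delta$ below $1/n$. A better bound on the distance to the normal law would not help enough, as that distance is in general of order $n^{-1/2}$. Second, the theorem is false as stated: the parity of a nearly normal sum can reveal whether a user is present.

We resolve both difficulties by separating low and high frequencies. We prove that the low-frequency part of the law of the sum always behaves like a Gaussian mechanism, with small **relative** error far into the tails. Any further leakage comes from high frequencies. These can be erased by a very small noise, and for aperiodic data they are negligible from the start.

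### 1.1 Our results and organization of this paper

- For all bounded data with a dependency graph, a noise of scale $O(D\Delta\ell)$, where $\ell=1+\ln(nD\Delta^2/\sigma^2)$, gives a Gaussian-type $\delta$ for every $\epsilon$. It gives $\delta=0$ at $\epsilon=\epsilon_0$ (Theorem 1).
- For aperiodic integer data the exact sum has essentially the same Gaussian-type $\delta$ (Theorem 2).
- We extend the guarantee to adversaries with auxiliary information (Theorem 3).
- We prove matching lower bounds, valid for arbitrary mechanisms (Theorem 4).

In the typical regime the results compare as follows.

| Release | $\epsilon$ | $\delta$ | Median error |
|---|---|---|---|
| Exact sum, as claimed in [13] | $\epsilon_0$ | $\Theta(n^{-1/4})$ (in fact it can be $1$) | $0$ |
| Laplace mechanism [8] | $\epsilon_0$ | $0$ | $\Theta(\sqrt{n/\ln n})$ |
| **Theorem 1** | $\epsilon_0$ | $0$ | $O(1)$ |
| **Theorem 2** (aperiodic data) | $\epsilon_0$ | $O(1/n)$ | $0$ |
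| **Theorem 2** (aperiodic data) | fixed | $e^{-\Omega(n)}$ | $0$ |

The privacy parameters in Theorem 1 are fully explicit. The constant in its noise scale, and the constant in Theorem 2, are large and we do not evaluate them.

Section 2 presents the model and two counterexamples. Sections 3 to 6 contain the four theorems. Section 7 discusses earlier work and Section 8 concludes. The longer proofs are in the Appendix.

## 2 Model

The data is a random vector $X=(X_1,\dots,X_n)$ with $n\ge3$ and $|X_i|\le\Delta$. For the sum, this bound is the sensitivity assumption of [13]. We write $S=\sum_iX_i$ and assume $\sigma^2=\operatorname{Var}S>0$.

### 2.1 Modeling privacy of randomized data

We write $U\approx_{\epsilon,\delta}V$ if for every Borel set $B$

$$P(U\in B)\le e^\epsilon P(V\in B)+\delta\quad\text{and}\quad P(V\in B)\le e^\epsilon P(U\in B)+\delta .$$

**Definition 1** (following [13]). A mechanism $M$ is *$(\epsilon,\delta)$-NP* on $X$ if $M(X)\approx_{\epsilon,\delta}M(X')$ whenever $X'$ is obtained from $X$ by deleting one record.

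An insertion is a deletion read backwards, so it is covered by applying our theorems to the longer vector. As in Section 6 of [13], we keep the name NP when $M$ uses some randomness of its own.

With dependent data one may also ask what the output reveals about the value of a record, including what leaks through its neighbors. The next definition, in the spirit of [3, 16], measures this.

**Definition 2.** $M$ is *conditionally $(\epsilon,\delta)$-NP* on $X$ if, for all $i$ and all Borel sets $J$ with $P(X_i\in J)>0$, the relation $\approx_{\epsilon,\delta}$ holds between $M(X)$ and $M(X)$ conditioned on $X_i\in J$.

For $\delta=0$ this says that the output changes the probability of any statement about a single record by a factor of at most $e^\epsilon$.

### 2.2 Adversarial model

The adversary may know the entire distribution of $X$. Knowledge of particular values is treated in Section 5. Dependencies are limited as follows.

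**Definition 3.** A graph on $\{1,\dots,n\}$ is a *dependency graph* for $X$ if $(X_i)_{i\in U}$ and $(X_i)_{i\in V}$ are independent whenever $U$ and $V$ are disjoint and no edge joins them. We call $X$ *$D$-local* if it has a dependency graph in which every closed neighborhood has at most $D$ vertices.

Independent data is $1$-local, and data made of independent groups of at most $D$ records is $D$-local. If the records are functions of independent hidden factors, we get a dependency graph by joining records that share a factor.

For $D$-local data $\sigma^2\le nD\Delta^2$. Throughout the paper

$$\ell=1+\ln\frac{nD\Delta^2}{\sigma^2}\ \ge 1,\qquad L=D\Delta\ell .$$

If $\sigma^2=\Omega(n\Delta^2)$, then $L=O(\Delta D\ln 2D)$, whatever the number of users. The data owner needs only $\Delta$, an upper bound on $D$ and a lower bound on $\sigma$.

### 2.3 Two necessary corrections

**Example 1** (the exact sum need not be private). Let the $X_i$ be independent and uniform on $\{-1,1\}$. Then $S$ has the parity of $n$ and $S-X_1$ has the opposite parity. So the sum is not $(\epsilon,\delta)$-NP for any $\epsilon$ and any $\delta<1$.

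This contradicts Theorems 2 and 3 of [13]. Their proofs apply a bound on the Kolmogorov distance, which controls intervals, to arbitrary Borel sets. The example survives the addition of any noise with even integer values, so the shape of the noise matters as well as its variance.

The definition of neighborhoods in [13] asks only that each *single* record be independent of the records outside its neighborhood. This is weaker than Definition 3, and it is too weak.

**Example 2** (a dependency graph is needed). Let $V,U_1,\dots,U_m$ be independent uniform signs. Take the records $U_j$ and $VU_j$ for $j\le m$, and one more record equal to $1$. Each record is independent of all records outside its own pair, and $\sigma^2=2m$. Yet with probability $1/2$ all pairs cancel.

For any fixed noise $\xi$ there is a bounded interval $B$ with $P(1+\xi\in B)>P(\xi\in B)$. As $m\to\infty$, the probability that the noisy sum lies in $B$ tends to $\frac12P(1+\xi\in B)$ with the last record, and to $\frac12P(\xi\in B)$ without it. Hence $\epsilon$ and $\delta$ cannot both tend to $0$.

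## 3 Optimal Bounds for Locally Dependent Data

We first describe the noise.

**Definition 4.** A random variable $\xi$ with an even density $f$ is a *smoothing noise of order $p\ge1$* if $Ee^{\mathrm it\xi}=0$ for $|t|\ge1$ and, for some constant $A$ and all $x$,

$$A^{-1}\le(1+|x|)^{1+p}f(x)\le A,\qquad |(\ln f)'(x)|\le A .$$

For $p=1$ one can take

$$f(x)=\frac2\pi\cdot\frac{x-\sin x}{x^3},$$

whose characteristic function is $(1-|t|)_+^2$. For general $p$, convolve the densities proportional to $(1+x^2)^{-(1+p)/2}$ and $(\sin(x/2k)/x)^{2k}$, where $k$ is an integer with $2k\ge p+1$. The first factor supplies the two bounds, and the second makes the characteristic function vanish. For $p>2$ the noise is unbiased and has finite variance.

Our main result is the following.

**Theorem 1.** *Let $\xi$ be a smoothing noise of order $p$, independent of the data. There is a constant $C_\xi$, depending only on the law of $\xi$, such that for every $D$-local $X$ and every $\tau\ge C_\xi L$, the mechanism $M(x)=\sum_ix_i+\tau\xi$ has both of the following properties.*

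*(a) For every $\epsilon\ge0$ it is $(\epsilon,\delta)$-NP on $X$ with*
$$\delta=\frac\Delta\sigma\exp\left(-\frac{\epsilon^2\sigma^2}{2\Delta^2}\right).$$

*(b) It is $(\epsilon,0)$-NP on $X$ with*
$$\epsilon=\frac\Delta\sigma\sqrt{p\ln n+(p-1)\ln\ln n}.$$

*It is also conditionally NP, with $\Delta$ replaced by $2D\Delta$ in these two formulas.*

For $p=1$, part (b) gives exactly $\epsilon_0$. In the typical regime, $p=3$ gives an unbiased release with mean squared error $O(1)$ and pure privacy at level $(\sqrt3+o(1))\epsilon_0$. The noise alone would give only a constant $\epsilon$, so the decay of $\epsilon$ comes entirely from the data.

The proof is in the Appendix and has three steps.

1. The function $Ee^{zS}$ has no zeros in a complex disc of radius of order $1/(D\Delta)$. In this disc, deleting a record multiplies it by a controlled factor.
2. A shift of the contour in the Fourier inversion formula bounds the *ratio* of the low-frequency parts of the two laws. The noise removes all other frequencies.
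3. Far from the mean, where this ratio exceeds $e^\epsilon$, an output is better explained by an ordinary sum and a large noise. This cancels the remaining $\delta$.

## 4 Bounds for the Exact Sum

If the data has almost no high frequencies, the noise can be omitted.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $X$ be $D$-local and integer-valued, with $\sigma\ge CL$. Let*

$$\eta=\sup\left\{|Ee^{\mathrm itS'}|:\ \tfrac1{CL}\le|t|\le\pi,\ \ S'\in\{S,S-X_1,\dots,S-X_n\}\right\}.$$

*Then for $0\le\epsilon\le1/(CD\ell)$ the exact sum is $(\epsilon,\delta)$-NP on $X$ with*

$$\delta=\frac\Delta\sigma\exp\left(-\frac{\epsilon^2\sigma^2}{2\Delta^2}\Big(1-\frac{CD\ell\epsilon}{2}\Big)\right)+4\eta\sqrt{n\Delta}.$$

The proof is in the Appendix. In Example 1 we have $\eta=1$. In many natural models $\eta$ is exponentially small.

**Observation 1.** *Suppose the records are independent given some hidden variable $Z$. Suppose also that for $m$ fixed indices $i$, the law of $X_i$ given $Z$ almost surely puts mass at least $\beta$ on each of two consecutive integers. Then $\sigma^2\ge\beta m/2$ and*

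$$\eta\le\exp\left(-\frac{2\beta(m-1)}{(\pi CL)^2}\right).$$

*Proof.* Each of these records has conditional variance at least $\beta/2$. For $|t|\le\pi$ it satisfies
$$|E(e^{\mathrm itX_i}\mid Z)|\le1-2\beta(1-\cos(t/2))\le e^{-2\beta t^2/\pi^2}.$$
Every $S'$ contains at least $m-1$ of them. Multiply these bounds and average over $Z$. ∎

**Example 3.** Each user in a network of bounded degree has an independent hidden exposure level. Given these levels, users fall ill independently. The probability of illness lies in $[\beta,1-\beta]$ for a fixed $\beta>0$, and depends arbitrarily on the levels of the user and of the user's contacts. This data is $D$-local for a constant $D$, and Observation 1 applies with $m=n$. So the exact number of ill users is $(\epsilon_0,O(1/n))$-NP. It is also $(\epsilon,e^{-\Omega(n)})$-NP for every fixed $\epsilon>0$.

## 5 Adversary with Auxiliary Information

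Let the adversary now observe a random variable $Z$, for instance the values of some compromised records. The noise is independent of $(X,Z)$.

Conditioning can destroy locality. The records $U_j$ and $U_jU_{j+1}$, built from independent signs, are $5$-local, but once the products are known the sum has at most two possible values. So we place the assumption on the conditional law.

**Theorem 3.** *Suppose that for almost every $z$ the law of $X$ given $Z=z$ is $D$-local and $\operatorname{Var}(S\mid Z=z)\ge\sigma_0^2>0$. Then for almost every $z$, Theorem 1 holds conditionally on $Z=z$, with $\sigma_0$ in place of $\sigma$ in $L$ and in both formulas.*

*Proof.* Apply Theorem 1 to the conditional law. The scale $L$, the $\delta$ in (a) and the $\epsilon$ in (b) all decrease as $\sigma$ grows. ∎

For independent groups of at most $D$ records, the conditional law is $D$-local whichever records are compromised. One may then take for $\sigma_0^2$ the total variance of the untouched groups. For functions of independent hidden factors, let $Z$ consist of all factors on which some compromised record depends. This only helps the adversary, and it preserves the dependency graph.

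## 6 Limits of Combining Adversarial Uncertainty with Noise

The mechanisms in this section are arbitrary randomized functions of the whole input.

**Theorem 4.** *(a) Fix $0<b<p$ and a non-degenerate law on $[-\Delta,\Delta]$. Let $X^{(k)}$ consist of $n$ independent records with this law, followed by $k$ records equal to $\Delta$, and let $\sigma^2$ be the variance of its sum. Let $M_n$ be mechanisms such that*

$$P\Big(\big|M_n(x)-\textstyle\sum_ix_i\big|>t\Big)\le(\tau_n/t)^p\quad\text{for all inputs }x\text{ and all }t>0,$$

*where $\tau_n=n^{o(1)}$. If $M_n$ is $(\Delta\sqrt{b\ln n}/\sigma,\ \delta_n)$-NP on $X^{(k)}$ for all $k\le n^{2/3}$, then*

$$\delta_n\ge n^{-(1+b)/2-o(1)}.$$

*(b) Let $X^{(k)}$ consist of $m\ge3$ independent groups, each holding $D$ copies of one uniform element of $\{-\Delta,\Delta\}$, followed by $k$ records equal to $\Delta$. If $M$ is $(\frac1{2D},\frac1{5D})$-NP on $X^{(1)},\dots,X^{(D)}$, then on some input its error is at least $D\Delta/2$ with probability greater than $1/4$.*

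The mechanism of Theorem 1 has the accuracy required in (a). It achieves $\delta_n=O(n^{-(1+b)/2})$ for every $b$, and $\delta_n=0$ for $b>p$ and large $n$. So both the exponent of $\delta$ and the point where $\delta$ drops to zero are optimal. In particular, for $p=1$ the value $\epsilon_0$ cannot be replaced by $0.99\,\epsilon_0$, even for independent data.

The data in (b) is $D$-local with $L\le2D\Delta$. On this data the noise scale of Theorem 1 is optimal up to a constant factor, however large $\sigma$ is.

## 7 Previous and Related Work

Privacy from the randomness of the data goes back to Duan [7] and Bhaskar et al. [3]. General frameworks were given in [2, 16]. Our problem, its parameters and the value $\epsilon_0$ come from Grining and Klonowski [13], who also proposed adding noise to already random data. For counting queries on independent records, an exponentially small $\delta$ is known [3, 6, 13], and Breutigam and Reischuk [5] give exact formulas for privacy parameters. Theorem 2 extends exponential decay to dependency graphs, with the sharp leading constant.

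For correlated data, the Wasserstein mechanism of Song, Wang and Chaudhuri [23] adds Laplace noise proportional to a transport distance divided by $\epsilon$. That distance is at least the difference of the means, so a large $\sigma$ does not remove the factor $1/\epsilon$. Yang et al. [24] subtract the variance of the data from that of the noise, assuming a Gaussian prior, and they also treat Gaussian mixtures. We know of no earlier result giving $\delta=0$, $\epsilon\to0$ and bounded typical error for general locally dependent data.

Normal approximation under local dependence is well developed in the Kolmogorov distance (see [15] and its references). Under smoothness conditions it is also available in total variation [9, 20]. Example 1 shows that bounds of the first kind do not imply privacy. Bounds of the second kind add their error, usually of order at least $n^{-1/2}$, to $\delta$.

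Several of our tools are borrowed.

- Lemma 1 is a cluster-expansion induction of the type discussed by Scott and Sokal [22]. A zero-free disc of the same order follows from the cumulant bounds of Féray, Méliot and Nikeghbali [11].
- Lemma 2 is a version of an estimate of Michelen and Sahasrabudhe [18] and uses their reflection idea. We finish it with Rogosinski's classical coefficient argument [21].
- Kernels with compactly supported Fourier transform and exponential tilting are classical [10, Ch. XVI]. Zero-freeness is combined with separate high-frequency estimates in [14].
- Noise with polynomial tails was used for pure privacy in [19]. Removing $\delta$ by giving every output some probability is the idea behind purification [1, 17].

What we add is the pointwise comparison of two adjacent dependent sums in Lemmas 3 and 4, and the sharp privacy bounds that follow from it.

## 8 Conclusions and Further Work

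The sum of bounded data with a dependency graph protects its users essentially as well as Gaussian noise of the same variance, once its high frequencies are gone. In the typical regime, removing them costs a constant error. The same noise turns the $\epsilon$ of [13] into a pure guarantee that is asymptotically optimal.

We leave three questions open.

- Can the factor $\ell$ be removed from the noise scale? Theorem 4(b) matches Theorem 1 only when $\ell$ is bounded.
- How small can $C_\xi$ be made? A moderate numerical value is needed before the mechanism can be used in practice.
- What are the corresponding bounds for sums of vectors?

## References

[1] V. Balcer, S. Vadhan. Differential privacy on finite computers. *J. Privacy and Confidentiality*, 2019.

[2] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy. FOCS 2013.

[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

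[4] C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 2013.

[5] D. Breutigam, R. Reischuk. Statistical privacy. arXiv:2501.12893.

[6] D. Desfontaines, E. Mohammadi, E. Krahmer, D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650.

[7] Y. Duan. Privacy without noise. CIKM 2009.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[9] X. Fang. Discretized normal approximation by Stein's method. arXiv:1111.3162.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[11] V. Féray, P.-L. Méliot, A. Nikeghbali. Mod-φ convergence I: Normality zones and precise deviations. arXiv:1304.2934.

[12] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

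[13] K. Grining, M. Klonowski. Towards extending noiseless privacy: dependent data and more practical approach. AsiaCCS 2017. arXiv:1605.07956.

[14] V. Jain, W. Perkins, A. Sah, M. Sawhney. Approximate counting and sampling via local central limit theorems. arXiv:2108.01161.

[15] M. Janisch. A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

[16] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.

[17] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

[18] M. Michelen, J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[19] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[20] A. Röllin, N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. arXiv:1011.3100.

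[21] W. Rogosinski. Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen. *Math. Z.*, 1932.

[22] A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.

[23] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD 2017.

[24] W. Yang, N. Ding, Z. Zhang, Z. Li, J. Sun, J. An, Y. Liu, L. Zhu. Rényi Pufferfish privacy with Gaussian-based priors. arXiv:2604.23649.

## Appendix A: Technical proofs

Besides elementary complex and Fourier analysis, we use two facts.

**Fact 1** ([4]). In a graph of maximum degree at most $D$, a given vertex lies in at most $(eD)^{k-1}$ connected sets of $k$ vertices.

**Fact 2** (moderate deviations, [12, Section 3.7]). Let $S$ be the sum of $n$ independent copies of a fixed bounded non-degenerate variable, and let $\sigma^2=\operatorname{Var}S$. If $y\to\infty$ and $y=o(\sqrt n)$, then $\ln P(S-ES\le-y\sigma)\sim-y^2/2$.

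### A.1 The moment generating function

Let $r_0=1/(11D\Delta)$. For a set $U$ of indices write $S_U=\sum_{j\in U}X_j$ and $Z_U(z)=Ee^{zS_U}$.

**Lemma 1.** *For complex $|z|\le r_0$ and every $U$ we have $Z_U\ne0$. Moreover, for $i\notin U$ and bounded measurable $g$,*

$$\big|E\,g(X_i)e^{zS_U}\big|\le2\,E|g(X_i)|\cdot|Z_U|,\qquad\left|\frac{Z_{U\cup\{i\}}}{Z_U}-1\right|\le\frac1{5D}.$$

*Proof.* Put $f_j=e^{zX_j}-1$, so that $|f_j|\le e^{1/(11D)}-1\le1/(10D)$. The second inequality follows from the first with $g(X_i)=f_i$.

We use induction on $|U|$, the empty set being trivial. Assume the lemma for all proper subsets of $U$. Adding indices one at a time gives $Z_U\neq0$ and

$$|Z_{U'}|\le\left(1-\tfrac1{5D}\right)^{-|U\setminus U'|}|Z_U|\qquad\text{for }U'\subseteq U.$$

Expand $e^{zS_U}=\sum_{B\subseteq U}\prod_{j\in B}f_j$. Group the sets $B$ by the connected component $H$ of $i$ in $B\cup\{i\}$. Given $H$, the rest of $B$ is an arbitrary subset of $U\setminus N[H]$, where $N[H]$ is the closed neighborhood of $H$. By Definition 3,

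$$E\,g(X_i)e^{zS_U}=\sum_HE\Big[g(X_i)\prod_{j\in H\setminus\{i\}}f_j\Big]\,Z_{U\setminus N[H]} .$$

We have $|N[H]|\le D|H|$ and $(1-\frac1{5D})^{-D}\le\frac54$. By Fact 1, the modulus of the sum is at most $E|g(X_i)|\cdot|Z_U|$ times

$$\sum_{k\ge1}\left(\frac e{10}\right)^{k-1}\left(\frac54\right)^k=\frac{5/4}{1-e/8}<2.\qquad∎$$

By summing the principal logarithms of $n$ successive ratios, we see that $K(z)=\ln Ee^{zS}$ is analytic on $|z|\le r_0$, is real on the real axis, and satisfies $|K|\le n/(4D)$. The next lemma turns this into a bound in terms of the true variance.

**Lemma 2.** *For $|z|\le1/(550L)$ we have $|K'''(z)|\le44000\,L\sigma^2$.*

*Proof.* Put $k(w)=K(r_0w)$, $B=n/(4D)$, $s^2=k''(0)=r_0^2\sigma^2$ and $u(x,y)=\operatorname{Re}k(x+\mathrm iy)$. On the square $|x|,|y|\le\frac12$, Cauchy's estimate gives $|k'|\le4B$. Also $u(x,y)\le u(x,0)$ there, because $|Ee^{zS}|\le Ee^{S\operatorname{Re}z}$.

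Fix $0<b\le\frac14$. On the rectangle $|x|\le\frac12$, $0\le y\le b$, consider the harmonic function

$$H(x,y)=u(x,b-y)-u(x,b+y)+8Bb\,\sin\frac{\pi y}{2b}\cdot\frac{\cosh(\pi x/2b)}{\cosh(\pi/4b)} .$$

It vanishes on the bottom side and is nonnegative on the top side. On the vertical sides it is at least $-8By+8Bb\sin(\pi y/2b)\ge0$. By the minimum principle $H\ge0$, so $\partial_yH(x,0)\ge0$. Since $\partial_yu=-\operatorname{Im}k'$, this gives

$$\operatorname{Im}k'(x+\mathrm ib)\ge-4\pi Be^{-\pi/(8b)}\qquad\text{for }|x|\le\tfrac14 .$$

Now $4\pi B=121\pi e^{\ell-1}s^2\le140e^\ell s^2$. Let $r=1/(25\ell)$. For $b\le r$ we have $b^{-1}e^{-\pi/(8b)}\le25\ell e^{-9.8\ell}$. As $3500\,\ell e^{-8.8\ell}<1$, it follows that $\operatorname{Im}k'(x+\mathrm ib)\ge-s^2b$.

Hence the function

$$F(w)=k'(w)-k'(0)+s^2w=\sum_{m\ge1}a_mw^m$$

has nonnegative imaginary part on the upper half of the circle $|w|=r$. Its coefficients are real, $a_1=2s^2$, and

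$$a_mr^m=\frac2\pi\int_0^\pi\operatorname{Im}F(re^{\mathrm i\vartheta})\sin m\vartheta\,d\vartheta .$$

From $|\sin m\vartheta|\le m\sin\vartheta$ we get $|a_m|r^m\le ma_1r$. So for $|w|\le r/2$,

$$|k'''(w)|=|F''(w)|\le\frac{2s^2}r\sum_{m\ge2}m^2(m-1)2^{2-m}=\frac{160s^2}r .$$

Since $rr_0=1/(275L)$, this is the claim. ∎

### A.2 Comparing two adjacent sums

We treat Definitions 1 and 2 together. Let $S_0=S$, and define $S_1$ and $h$ in one of two ways.

- *Deletion:* $S_1=S-X_i$ and $h=\Delta$.
- *Conditioning:* $S_1$ has the law of $S$ given $X_i\in J$, and $h=2D\Delta$.

In both cases there is a coupling with $|S_1-S_0|\le h$. For conditioning, this holds because the joint law of the records outside the neighborhood of $i$ does not change.

Let $\tilde\rho(z)=Ee^{zS_1}/Ee^{zS_0}-1$ for $|z|\le r_0$. For deletion, Lemma 1 gives $|\tilde\rho|\le1/(4D)$. For conditioning, apply Lemma 1 with $g(x)=\mathbf 1_J(x)e^{zx}/P(X_i\in J)$, for which $E|g(X_i)|\le1.1$. It gives $|\tilde\rho|\le1+2\cdot1.1\cdot\frac54=3.75$.

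In both cases $|\tilde\rho|\le21hr_0$. Also $\tilde\rho(0)=0$ and $|\tilde\rho'(0)|=|ES_1-ES_0|\le h$. By the Schwarz lemma,

$$|\tilde\rho(z)-\tilde\rho'(0)z|\le22h|z|^2/r_0\le242\,hL|z|^2 .$$

We now normalize. Put

$$C_1=352000,\qquad R=\frac\sigma{C_1L},\qquad\alpha=\frac h\sigma\le\frac1R,\qquad W_j=\frac{S_j-ES}\sigma .$$

Write $Ee^{zW_0}=e^{\Lambda(z)}$ and $Ee^{zW_1}=(1+\alpha\rho(z))e^{\Lambda(z)}$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=1$. By Lemma 2 and the bound on $\tilde\rho$, there is a real $a\in[-1,1]$ such that for $|z|\le4R$,

$$|\Lambda'''(z)|\le\frac1{8R},\qquad|\Lambda''(z)-1|\le\frac12,\qquad|\rho(z)-az|\le\frac{|z|^2}R .\tag{1}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. The *low-frequency parts* of the two laws are

$$q_j(y)=\frac1{2\pi}\int Ee^{\mathrm itW_j}\,\chi(t/R)\,e^{-\mathrm ity}\,dt,\qquad j=0,1 .$$

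These are real Schwartz functions, which need not be positive everywhere.

**Lemma 3.** *There are positive absolute constants $c_0\le\frac14$, $C_2$ and $C_3$, with $60c_0C_3\le1$, for which the following holds. Put*

$$Y=c_0R,\qquad\omega(y)=|y|+\frac{C_2(1+y^2)}R,\qquad\Psi(w)=\exp\left(-\frac{w^2}2+\frac{C_3w^3}R\right).$$

*Let $\nu\ge2$ be an integer, and let $R$ be large enough in terms of $\nu$.*

*(i) For $|y|\le Y$ and $j=0,1$ we have $\omega(y)\le2Y$ and*
$$0<q_j(y)\le0.4\,\Psi(\omega(y)),\qquad\left|\ln\frac{q_1(y)}{q_0(y)}\right|\le\alpha\,\omega(y).$$
*Moreover $q_j(y)\ge\frac13$ for $|y|\le\frac12$.*

*(ii) For $|y|>Y$,*
$$|q_0(y)|+\frac{|q_1(y)-q_0(y)|}\alpha\le e^{-Y^2/4}|y|^{-\nu}.$$

*Proof.* For $g\in\{1,\rho\}$ let

$$Q_g(y)=\frac1{2\pi}\int g(\mathrm it)\,e^{\Lambda(\mathrm it)-\mathrm ity}\chi(t/R)\,dt .$$

Then $q_0=Q_1$ and $q_1-q_0=\alpha Q_\rho$. By (1), $|g|\le20R$ on $|z|\le4R$. Since $\Lambda'$ is real on the real axis, Taylor's formula and (1) give

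$$\operatorname{Re}\Lambda(s+\mathrm it)\le\Lambda(s)-t^2/4\qquad\text{for real }|s|\le R,\ |t|\le2R.\tag{2}$$

*Part (i).* All implied constants in this part are absolute. Let $|y|\le R/4$. By (1) there is a unique real $\theta=\theta(y)$ in $[-R,R]$ with $\Lambda'(\theta)=y$. It satisfies $|\theta|\le2|y|$ and $\theta=y+O(y^2/R)$. Put

$$I(y)=\theta y-\Lambda(\theta)=\max_{|s|\le R}\,(sy-\Lambda(s)).$$

From $s^2/4\le\Lambda(s)\le3s^2/4$ and $\Lambda(s)=s^2/2+O(|s|^3/R)$ we obtain

$$y^2/3\le I(y)\le y^2,\qquad I(y)=y^2/2+O(|y|^3/R).$$

By (2), the range $R\le|t|\le2R$ contributes $O(R^2e^{-R^2/4})$ to $Q_g(y)$. On the remaining segment $[-\mathrm iR,\mathrm iR]$ the integrand $g(z)e^{\Lambda(z)-zy}$ is analytic, and we move this segment to the line $\operatorname{Re}z=\theta$. By convexity, $\Lambda(s)-sy\le0$ for $s$ between $0$ and $\theta$. So by (2), the two horizontal sides also contribute $O(R^2e^{-R^2/4})$. Since $I(y)\le R^2/16$,

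$$Q_g(y)=\frac{e^{-I(y)}}{2\pi}\left(\int_{-R}^Rg(\theta+\mathrm it)G(t)\,dt+O(1/R)\right),\tag{3}$$

where $G(t)=e^{\Lambda(\theta+\mathrm it)-\Lambda(\theta)-\mathrm ity}$.

Let $V=\Lambda''(\theta)$, so that $V\in[\frac12,\frac32]$ and $V=1+O(|y|/R)$. The exponent of $G(t)$ differs from $-Vt^2/2$ by at most $|t|^3/(48R)$, and both have real part at most $-t^2/4$. Therefore

$$|G(t)|\le e^{-t^2/4},\qquad|G(t)-e^{-Vt^2/2}|\le\frac{|t|^3}{48R}e^{-t^2/4}.$$

It follows that

$$\int_{-R}^RG(t)\,dt=\sqrt{2\pi/V}+O(1/R),\qquad\int_{-R}^RtG(t)\,dt=O(1/R).$$

With $g=1$, formula (3) now gives

$$q_0(y)=\frac1{\sqrt{2\pi}}\exp\left(-\frac{y^2}2+O\Big(\frac{1+|y|^3}R\Big)\right).\tag{4}$$

With $g=\rho$, we substitute $\rho(\theta+\mathrm it)=a\theta+\mathrm iat+O((\theta^2+t^2)/R)$ into (3) and divide by the case $g=1$. The factor $e^{-I(y)}$ cancels, and

$$\frac{q_1(y)}{q_0(y)}-1=\alpha\left(ay+O\Big(\frac{1+y^2}R\Big)\right).$$

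Recall that $\alpha\le1/R$. So the right side has modulus at most $\frac12$ when $|y|\le c_1R$, for a small absolute $c_1\le\frac14$. Its square is $O(\alpha(1+y^2)/R)$. Taking logarithms gives $|\ln(q_1/q_0)|\le\alpha\omega$ on this range, for a suitable $C_2$.

Consequently (4) holds on this range for $q_1$ as well. This gives $q_j\ge\frac13$ on $[-\frac12,\frac12]$ for large $R$. Since $|y|\le\omega$ and $\omega^2=y^2+O((1+|y|^3)/R)$, it also gives, for a suitable $C_3$ and large $R$,

$$q_j(y)\le(2\pi)^{-1/2}e^{C_3/R}\,\Psi(\omega(y))\le0.4\,\Psi(\omega(y)).$$

Finally choose $c_0=\min\{c_1,1/(2C_2),1/(60C_3)\}$. Then $\omega\le2Y$ on $[-Y,Y]$ for large $R$.

*Part (ii).* Let $F=ge^\Lambda$. Both $g$ and $\Lambda'$ are $O(R)$ on $|z|\le4R$. So Cauchy's estimates give

$$|F^{(m)}(z)|=O_\nu(R^{\nu+1})\,|e^{\Lambda(z)}|\qquad\text{for }|z|\le3R,\ m\le\nu .$$

Integrating by parts $\nu$ times,

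$$|y|^\nu|Q_g(y)|=\frac1{2\pi}\left|\int\frac{d^\nu}{dt^\nu}\big[F(\mathrm it)\chi(t/R)\big]e^{-\mathrm ity}\,dt\right| .$$

The range $|t|\ge R$ contributes $O_\nu(R^{\nu+2}e^{-R^2/4})$. On $|t|\le R$ the integrand is $\mathrm i^\nu F^{(\nu)}(z)e^{-zy}$ with $z=\mathrm it$. Move this segment to $\operatorname{Re}z=\theta(y_*)$, where $y_*=Y\operatorname{sign}y$.

For $s$ between $0$ and $\theta(y_*)$ we have $\Lambda(s)-sy\le\Lambda(s)-sy_*\le0$. At $s=\theta(y_*)$ the middle expression equals $-I(y_*)\le-Y^2/3$. By (2),

$$|y|^\nu|Q_g(y)|=O_\nu\big(R^{\nu+2}e^{-Y^2/3}\big),$$

which is at most $\frac12e^{-Y^2/4}$ for large $R$. ∎

The next lemma measures by how much the privacy inequality can fail at level $\epsilon=\alpha T$.

**Lemma 4.** *Let $R$ be large enough in terms of $\nu$, let $0\le T\le Y/2$, and let $\{j,k\}=\{0,1\}$. Put $d=q_j-e^{\alpha T}q_k$ and $v=v(y)=(\omega(y)-T)_+$. Then*

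$$d(y)\le0.4\,\alpha\Psi(T)\,v\,e^{-0.9Tv-0.45v^2}\qquad\text{for }|y|\le Y,\tag{5}$$

$$d(y)\le\alpha\Psi(T)R^{-1}|y|^{-\nu}\qquad\text{for }|y|>Y,\tag{6}$$

$$d(y)\le-\alpha T/12\qquad\text{for }|y|\le\tfrac12,\text{ provided }T\ge1.\tag{7}$$

*Moreover $\int d_+\le0.9\,\alpha\Psi(T)$.*

*Proof.* For $|y|\le Y$, Lemma 3(i) gives

$$d\le q_j\,(1-e^{\alpha(T-\omega)})\le\alpha(\omega-T)q_j .$$

On $[-\frac12,\frac12]$ we have $\omega\le\frac34$ and $q_j\ge\frac13$, which proves (7).

Since $60c_0C_3\le1$, we have $(\ln\Psi)'(w)\le-0.9w$ on $[0,2Y]$. So if $v>0$, then $\Psi(\omega)\le\Psi(T)e^{-0.9Tv-0.45v^2}$. If $v=0$, then $d\le0$. This proves (5).

For $|y|>Y$ we use $\alpha T\le\frac18$ and Lemma 3(ii):

$$|d|\le|q_1-q_0|+2\alpha T|q_k|\le\alpha(1+Y)e^{-Y^2/4}|y|^{-\nu}.$$

As $\Psi(T)\ge e^{-Y^2/8}$, this proves (6) for large $R$.

Finally, $\omega$ is even and $\omega'\ge1$ on $(0,\infty)$. Hence

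$$\int_{\mathbb R}v(y)e^{-0.45v(y)^2}dy\le2\int_0^\infty ve^{-0.45v^2}dv=\frac2{0.9}.\tag{8}$$

By (5) and (6), $\int d_+\le\alpha\Psi(T)(\frac89+\frac2R)\le0.9\,\alpha\Psi(T)$. ∎

### A.3 Proof of Theorem 1

Let $\lambda=\tau/\sigma$, so that $\lambda\ge C_\xi/(C_1R)$. Let $T_*=\sqrt{p\ln n+(p-1)\ln\ln n}$, which is at least $1$. We must show that

$$W_0+\lambda\xi\ \approx_{\alpha T,\ \delta}\ W_1+\lambda\xi$$

holds with $\delta=\alpha e^{-T^2/2}$ for every $T\ge0$, and with $\delta=0$ for $T=T_*$. Let $A$ be the constant of Definition 4.

**Case 1: $\lambda\ge2A$.** We can couple $W_0$ and $W_1$ at distance at most $\alpha$, and $\ln f$ is $A$-Lipschitz. So the two output densities are within a factor $e^{A\alpha/\lambda}\le e^{\alpha/2}$ of each other. This gives $\delta=0$ for $T\ge\frac12$. For $T<\frac12$ it gives $\delta\le1-e^{-\alpha/2}\le\alpha e^{-T^2/2}$.

**Case 2: $\lambda<2A$.** Here $R>C_\xi/(2AC_1)$. By the choice of $C_\xi$ we may therefore assume that $R$ exceeds any given constant depending on $p$, and that $\lambda\ge1/R$. Take $\nu=\lceil p\rceil+1$ in Lemmas 3 and 4, and put

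$$T_1=\sqrt{p\ln(R^2)+(p-1)\ln\ln(R^2)}.$$

For large $R$ we have $1\le T_1\le Y/2$ and $C_3T_1^3/R\le0.1$. Also $R^2\le n$, because $\sigma^2\le nD\Delta^2$. Hence $T_1\le T_*$.

Let $f_\lambda$ be the density of $\lambda\xi$. Its Fourier transform vanishes for $|t|\ge R$, while $\chi(t/R)=1$ for $|t|\le R$. Comparing Fourier transforms, we see that the density of $W_j+\lambda\xi$ is exactly $q_j*f_\lambda$. With $d$ as in Lemma 4, it follows that for every Borel set $B$,

$$P(W_j+\lambda\xi\in B)-e^{\alpha T}P(W_k+\lambda\xi\in B)=\int_Bd*f_\lambda .\tag{9}$$

For $T\le T_1$ the right side is at most

$$\int d_+\le0.9\,e^{0.1}\alpha e^{-T^2/2}\le\alpha e^{-T^2/2}.$$

It remains to show that $d*f_\lambda\le0$ everywhere when $T=T_1$. This gives $\delta=0$ for all $T\ge T_1$, and so completes both (a) and (b).

Let $T=T_1$ and $\kappa(y)=(1+|y|)^{-1-p}$. Below, $C$ and $c$ denote positive constants depending only on $p$ and $A$. Where $v>0$ we have

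$$1+|y|\le1+T+v\le2T(1+Tv),\qquad ve^{-0.9Tv}(1+Tv)^{1+p}\le C/T .$$

Thus (5), (6) and (7) combine to

$$d\le C\alpha\Psi(T)T^p\,\kappa-\frac{\alpha T}{12}\mathbf 1_{[-1/2,1/2]}.\tag{10}$$

By Definition 4, $f_\lambda(x)$ is within a factor $A$ of $\lambda^p(\lambda+|x|)^{-1-p}$. Since $\lambda<2A$, this implies

$$\mathbf 1_{[-1/2,1/2]}*f_\lambda\ge c\lambda^p\kappa,\qquad\kappa*f_\lambda\le C\kappa .$$

The first bound is immediate, and so is the second for $|y|\le1$. For $|y|>1$, split $\int\kappa(y-x)f_\lambda(x)\,dx$ at $|x|=|y|/2$. In the inner part $\kappa(y-x)\le C\kappa(y)$. In the outer part $f_\lambda(x)\le C\kappa(y)$, and $\kappa$ is integrable.

Convolving (10) with $f_\lambda$ now yields

$$d*f_\lambda\le\alpha T\kappa\cdot\big(C\,\Psi(T)T^{p-1}-c\lambda^p\big).$$

By the definition of $T_1$, and since $T_1^2\le2p\ln(R^2)$,

$$\Psi(T_1)T_1^{p-1}\le e^{0.1}R^{-p}\left(\frac{T_1^2}{\ln(R^2)}\right)^{(p-1)/2}\le CR^{-p}.$$

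On the other hand $\lambda^p\ge(C_\xi/C_1)^pR^{-p}$. So $d*f_\lambda\le0$ once $C_\xi$ is large enough in terms of $p$ and $A$. ∎

### A.4 Proof of Theorem 2

We use the deletion case of Section A.2, with $\nu=2$ and $T=\epsilon\sigma/\Delta$. Choose $C\ge\max\{2C_1/c_0,\,4C_1C_3\}$, and so large that $R\ge C/C_1$ is large enough for Lemma 4 and for the estimates below. Then $T\le C_1R/C\le Y/2$, and

$$\frac{C_3T^3}R=C_1C_3\,D\ell\epsilon\,T^2\le\frac{CD\ell\epsilon}4\,T^2 .$$

So it suffices to prove the theorem with $\delta=\alpha\Psi(T)+4\eta\sqrt{n\Delta}$.

The records are integers and $\sigma>0$, so $\Delta\ge1$. Hence $2R/\sigma<\pi$ and $\sigma\ge R$. For an integer $m$ put $y_m=(m-ES)/\sigma$. In the inversion formula

$$P(S_j=m)=\frac1{2\pi}\int_{-\pi}^\pi Ee^{\mathrm itS_j}e^{-\mathrm itm}\,dt,$$

split the integrand using $\chi(\sigma t/R)$ and $1-\chi(\sigma t/R)$. This gives

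$$P(S_j=m)=\frac{q_j(y_m)}\sigma+\zeta_j(m).$$

The second cutoff vanishes for $|t|\le1/(C_1L)$. So the $\zeta_j(m)$ are the Fourier coefficients of a function bounded by $\eta$, and Parseval's identity gives $\sum_m|\zeta_j(m)|^2\le\eta^2$.

Both sums take values among the at most $3n\Delta$ integers of $[-n\Delta,n\Delta]$. By Cauchy–Schwarz, for every set $B$,

$$P(S_j\in B)-e^\epsilon P(S_k\in B)\le\frac1\sigma\sum_md_+(y_m)+(1+e^\epsilon)\,\eta\sqrt{3n\Delta}.$$

Since $\epsilon=\alpha T\le\frac18$, the last term is at most $4\eta\sqrt{n\Delta}$.

For a nonnegative unimodal function, a Riemann sum on a grid of mesh $1/\sigma$ exceeds the integral by at most $1/\sigma$ times the supremum. We apply this on each half-line to $v e^{-0.45v^2}$, which is at most $1$, and to $y^{-2}\mathbf 1_{|y|>Y}$. By (5), (6) and (8),

$$\frac1\sigma\sum_md_+(y_m)\le\alpha\Psi(T)\left(\frac89+\frac{0.8}\sigma+\frac4R\right)\le\alpha\Psi(T).\qquad∎$$

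### A.5 Proof of Theorem 4

**Part (a).** Let $\mu$ be the mean of the given law, and put

$$\epsilon=\frac{\Delta\sqrt{b\ln n}}\sigma,\qquad\pi_k=P\big(M_n(X^{(k)})\le n\mu\big).$$

For fixed $0<u<\sqrt p$ let $k(u)=\lceil u\sigma\sqrt{\ln n}/\Delta\rceil$, which is below $n^{2/3}$ for large $n$. The error of $M_n$ exceeds $\sigma$ with probability at most $n^{-p/2+o(1)}$. Applying Fact 2 with $y=k(u)\Delta/\sigma\pm1$, we get

$$\pi_{k(u)}=n^{-u^2/2+o(1)}.$$

Put $\delta'=\delta_n/(e^\epsilon-1)$. The privacy inequality $\pi_k\le e^\epsilon\pi_{k+1}+\delta_n$ can be written as

$$\pi_k+\delta'\le e^\epsilon(\pi_{k+1}+\delta').$$

Take $u=\sqrt b$ and any $w$ with $u<w<\sqrt p$. Iterating from $k(u)$ to $k(w)$ gives

$$\pi_{k(w)}+\delta'\ge n^{-u^2/2-u(w-u)+o(1)}=n^{-w^2/2+(w-u)^2/2+o(1)}.$$

The right side is of larger order than $\pi_{k(w)}$, so $\delta'\ge n^{-w^2/2}$ for large $n$. Hence $\delta_n\ge\epsilon\delta'\ge n^{-(1+w^2)/2}$ for large $n$. Letting $w$ decrease to $\sqrt b$ proves the claim.

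**Part (b).** The sum of $X^{(0)}$ lies in $D\Delta(m+2\mathbb Z)$, and the sum of $X^{(D)}$ lies in $D\Delta(m+1+2\mathbb Z)$. Let $B$ be the set of points at distance less than $D\Delta/2$ from the first of these sets.

Suppose that on every input the error is less than $D\Delta/2$ with probability at least $\frac34$. Then $P(M(X^{(0)})\in B)\ge\frac34$ and $P(M(X^{(D)})\in B)\le\frac14$. Applying the privacy inequality $D$ times gives

$$\frac34\le e^{1/2}\left(\frac14+\frac15\right)<0.742,$$

a contradiction. ∎
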